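# Sparse Multivariate Regression without Eigenvalue Conditions on the Noise: Oracle Rates and Sharp Sample Size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multivariate regression with sparse coefficients and an unknown sparse noise precision matrix, when the number of predictors $d$ and the number of responses $m$ may both far exceed the sample size $n$. Suppose that each predictor acts on at most $r$ responses, each response depends on at most $k$ predictors, and the precision matrix has at most $\Delta$ nonzero entries per row. We prove that $n\gtrsim rk\Delta\log(dm)$ observations suffice to attain the minimax prediction rate of an oracle that knows the precision matrix, with no assumption on its eigenvalues. We also determine the cost of ill-conditioning for smaller samples. If the noise spectrum lies in $[1/\nu,\nu]$, the minimax error grows like $\nu^2$ for $k\lesssim n\lesssim k\Delta$, grows like $\nu$ for $k\Delta\lesssim n\lesssim rk\Delta$, and is bounded in $\nu$ for $n\gtrsim rk\Delta$. These thresholds are sharp up to absolute constants. The main new tool is a restricted isometry inequality in nuclear norm for matrices with sparse rows and columns.

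## 1 Introduction

Regressions that share their observations can be estimated more accurately together than apart when their errors are correlated. This observation of Zellner (1962) motivates the joint estimation of coefficients and error structure in econometrics and genomics. The model is

$$y=W^{*\top}x+\epsilon,\qquad \epsilon\sim N(0,\Sigma^*),\qquad \Omega^*=\Sigma^{*-1},\tag{1.1}$$

where $x\in\mathbb R^d$ has covariance $\Sigma_X$ and is independent of $\epsilon\in\mathbb R^m$. Stacking $n$ independent observations gives $Y=XW^*+E$. Up to constants, the negative log-likelihood is

$$f_n(W,\Omega)=-\log|\Omega|+\frac1n\operatorname{tr}\big[(Y-XW)\Omega(Y-XW)^\top\big].\tag{1.2}$$

Chen and Gu (2016) minimize (1.2) under sparsity constraints, assuming that the spectrum of $\Sigma^*$ lies in $[1/\nu,\nu]$. Their Remark 4.5 identifies the advantage of joint estimation as a rate for $W^*$ that does not involve $\nu$. This is the central issue, because for bounded $\nu$ a separate Lasso for each response is already rate optimal up to logarithms. However, the contraction factor and the sample size condition in their theorem both deteriorate with $\nu$.

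We ask whether the dependence on $\nu$ can be removed, and how many observations this takes. Rescaling the responses changes the Frobenius error, so the question needs a scale invariant loss. We use the excess population risk of (1.2),

$$\mathcal L(W)=\operatorname{tr}\big[\Sigma_X(W-W^*)\Omega^*(W-W^*)^\top\big].\tag{1.3}$$

Guarantees for separate regressions lose a factor $\nu^2$ when converted to this loss.

The answer depends on three local quantities: the row sparsity $r$ and column sparsity $k$ of $W^*$, and the row sparsity $\Delta$ of $\Omega^*$.

- If $n\gtrsim rk\Delta\log(dm)$, an estimator that does not know $\Omega^*$ attains $\mathcal L\lesssim\|W^*\|_0\log(dm)/n$, whatever the eigenvalues of $\Omega^*$. Both $m$ and $\|W^*\|_0$ may be exponentially larger than $n$. For bounded $r,k,\Delta$, this rate is attained in polynomial time.
- As $n$ grows, the exponent of $\nu$ in the minimax error falls from $2$ to $1$ and then to $0$. We locate both transitions up to absolute constants, for known and for unknown $\Omega^*$. In particular, the product $rk\Delta$ is necessary.

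Section 2 discusses earlier work. Sections 3 and 4 give the estimators and the results, Section 5 proves the results, and Section 6 concludes. The appendices prove the supporting lemmas.

**Notation.** A vector is $b$-sparse if it has at most $b$ nonzero entries, and $\|\cdot\|_0$ counts nonzero entries. For a matrix $A$, we write $A_i$ for its $i$-th row, viewed as a column vector. Its spectral, Frobenius and nuclear norms are $\|A\|_2$, $\|A\|_F$ and $\|A\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. For vectors, $\|u\|_A^2=u^\top Au$. For $D\in\mathbb R^{d\times m}$, we put $\|D\|_{\Omega^*}^2=\sum_i\|D_i\|_{\Omega^*}^2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $d,m\ge2$.

## 2 Related Work

Penalized likelihood methods for (1.1) were proposed by Rothman et al. (2010) and Lee and Liu (2012), and a two-stage method by Cai et al. (2013). Chen and Gu (2016) and Chen et al. (2018) analyzed gradient descent with hard thresholding. Lv et al. (2021) removed the resampling step and its logarithmic cost. Their constants depend on the extreme eigenvalues of $\Omega^*$, and their sample size exceeds the total number of nonzero parameters, hence exceeds $m$.

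Jain and Tewari (2015) and Chen and Banerjee (2017) showed that alternating estimation benefits from correlated noise. They invert a residual covariance matrix, which requires $n\ge m$. For known supports, Tan et al. (2018) showed that graphical Lasso weights reproduce generalized least squares (GLS) asymptotically. That theorem assumes incoherence, bounded row sums of $\Sigma^*$, and $n\gg m$. We know of no earlier oracle guarantee for $m\gg n$ that is uniform over the conditioning of the noise.

For graphical models without covariates, Misra et al. (2020) showed that graph selection needs no condition number bound. Like Algorithm 2 below, their method searches over small subsets and takes polynomial time for bounded degree. Our problem also requires accuracy along the nearly null directions of $\Omega^*$, which is where $r$ enters.

Several ingredients are borrowed. Estimation by feasibility is in the spirit of the Dantzig selector (Candès and Tao, 2007), and our penalty is of the type studied by Birgé and Massart (2001). Our isometry inequality combines chaining, as in Rudelson and Vershynin (2008), with the row selection theorem of Cohen et al. (2016) and the idea of CUR approximation (Drineas et al., 2008). Our lower bound replaces a variable by tightly coupled copies. Kelner et al. (2021) used this device for graph minors in their lower bounds against the preconditioned Lasso.

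## 3 The Proposed Algorithms

Let $\mathcal W$ be the set of $d\times m$ matrices with at most $h$ nonzero rows, at most $r$ nonzero entries per row, and at most $k$ per column. Here $k\le h\le d$, and $h=d$ is allowed. Let $\mathcal P$ be the set of positive definite $m\times m$ matrices with at most $\Delta$ nonzero entries per row. Define

$$q_b=\min\{h,kb\},\qquad q=\min\{h,rk\Delta\},\qquad N=q\log d+r\Delta\log m.\tag{3.1}$$

If $W\in\mathcal W$ and $u$ is $b$-sparse, then $Wu$ is $q_b$-sparse.

Our first estimator seeks a sparse precision matrix whose inverse reproduces the residual variance in every sparse direction. We call $(W,\Omega)\in\mathcal W\times\mathcal P$ **$(b,\Gamma)$-calibrated** on a sample of size $n$ if

$$\Gamma^{-1}\Big(\frac{\|X\beta\|_2^2}{n}+u^\top\Omega^{-1}u\Big)\le\frac{\|X\beta+(Y-XW)u\|_2^2}{n}\le\Gamma\Big(\frac{\|X\beta\|_2^2}{n}+u^\top\Omega^{-1}u\Big)\tag{3.2}$$

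for all $b$-sparse $u$ and all $2q_b$-sparse $\beta$. We also use the subadditive penalty

$$\operatorname{pen}(W)=\sum_{i:\,W_i\ne0}\big(\log d+\|W_i\|_0\log m\big).$$

---
**Algorithm 1** Calibrated Generalized Least Squares

1. **Input:** two independent batches of sizes $n'\le n$, and parameters $\Gamma,\lambda$.
2. On the first batch, find a $(4r\Delta,\Gamma)$-calibrated pair $(\widetilde W,\widehat\Omega)$.
3. On the second batch, let $\widehat W$ minimize $f_n(W,\widehat\Omega)+\lambda\operatorname{pen}(W)/n$ over $\mathcal W$.
4. **Output:** $\widehat W,\widehat\Omega$.

---

Both steps are combinatorial searches. The next estimator needs only small least squares fits and convex feasibility problems. For $S\subseteq[d]$ and $U\subseteq[m]$, regress the responses in $U$ on the predictors in $S$. Let $B^{S,U}\in\mathbb R^{d\times|U|}$ be the least squares coefficients, padded with zero rows. Let $R^{S,U}$ be the Gram matrix of the residuals divided by $n$.

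---
**Algorithm 2** Local Confidence Ellipsoids

1. **Input:** $n$ observations and parameters $\gamma,\tau$.
2. For each $U$ with $|U|\le2r\Delta$, choose $S$ with $|S|\le2q$ such that $R^{S,U}\preceq(1+\gamma)R^{S',U}$ for all $|S'|\le2q$. Write $B^U,R^U$ for this fit.
3. For each $i\in[d]$, let $\widehat W_i$ be a sparsest $r$-sparse vector $w$ such that $(w_U-B^U_i)^\top(R^U)^{-1}(w_U-B^U_i)\le8\tau\gamma$ for all these $U$.
4. **Output:** $\widehat W$.

---

Algorithm 2 uses $n(dm)^{O(q+r\Delta)}$ arithmetic operations and at most $d(m+1)^r$ convex quadratic feasibility problems in at most $r$ variables. It therefore takes polynomial time when $r,k,\Delta$ are bounded. In both algorithms, choices follow a fixed measurable rule, and an infeasible step returns a default value.

## 4 Main Theory

We make two assumptions.

**Assumption 4.1.** $W^*\in\mathcal W$ and $\Omega^*\in\mathcal P$.

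**Assumption 4.2.** The predictors are $N(0,\Sigma_X)$, where $\Sigma_X$ is unknown and $I/\tau\preceq\Sigma_X\preceq I$.

There is no condition on the eigenvalues of $\Omega^*$ or on the sizes of nonzero entries. Let $h^*$ and $s^*$ be the numbers of nonzero rows and nonzero entries of $W^*$.

**Theorem 4.3 (Oracle rate).** There are absolute constants $C_0,C_1,C_2$ with the following property. Suppose that Assumptions 4.1 and 4.2 hold and $n\ge n'\ge C_0\tau^2N$. Put $\varepsilon=\sqrt{N/n'}$, and run Algorithm 1 with $\Gamma=1+C_1\varepsilon$ and $\lambda=C_2\tau$. Then, with probability at least $1-1/(dm)$,

$$\mathcal L(\widehat W)\le C\tau\,\frac{h^*\log d+s^*\log m}{n},\tag{4.1}$$

and

$$\|(\widehat\Omega-\Omega^*)w\|_{\Sigma^*}\le C\varepsilon\|w\|_{\Omega^*}\quad\text{for every }2r\text{-sparse }w.\tag{4.2}$$

Applying (4.2) to the coordinate vectors gives $\|\widehat\Omega-\Omega^*\|_F^2\le C\varepsilon^2\|\Omega^*\|_2\operatorname{tr}\Omega^*$, which is also free of the condition number. When the support is known, the learned weights lose nothing to first order.

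**Corollary 4.4 (Efficiency).** In the setting of Theorem 4.3, let $\mathcal V\subseteq\mathcal W$ be the space of matrices supported on a given set of $s$ entries, with $W^*\in\mathcal V$. Let $\widehat W_F$ and $\widehat W_G$ minimize $f_n(\cdot,\widehat\Omega)$ and $f_n(\cdot,\Omega^*)$ over $\mathcal V$ on the second batch. For $t>1$, with probability at least $1-1/(dm)-1/t$,

$$\|\widehat W_F-\widehat W_G\|_{\Omega^*}^2\le Ct\,\tau^4\,\frac N{n'}\cdot\frac sn.$$

If $\tau^4N\ll n'\ll n$, the first batch is a vanishing fraction of the data. The difference from GLS is then negligible on the scale $s/n$ of the GLS error.

**Theorem 4.5 (Local estimator).** Suppose that Assumptions 4.1 and 4.2 hold. Run Algorithm 2 with $\gamma=C_3N/n$, for a suitable absolute constant $C_3$. If $n\ge CN$, then with probability at least $1-1/(dm)$, for all $i$,

$$\|\widehat W_i\|_0\le\|W^*_i\|_0\qquad\text{and}\qquad\|\widehat W_i-W_i^*\|_{\Omega^*}^2\le C\tau N/n.$$

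Hence $\mathcal L(\widehat W)\le C\tau h^*N/n$, which is the rate (4.1) when $r,k,\Delta$ are bounded.

We turn to optimality. Consider all parameters that satisfy Assumptions 4.1 and 4.2 and $I/\nu\preceq\Omega^*\preceq\nu I$. Let $\mathfrak M(n,\nu)$ be the infimum of those $t$ for which some estimator has $\mathbb P(\mathcal L(\widehat W)>t)\le1/10$ at every such parameter. The estimator is arbitrary and need not be sparse. Define $\mathfrak M^\circ(n,\nu)\le\mathfrak M(n,\nu)$ in the same way for estimators that are given $\Omega^*$.

**Proposition 4.6.** If $d\ge Ch$, $m\ge Cr$ and $mk\ge2hr$, then for every $\nu\ge1$,

$$\mathfrak M^\circ(n,\nu)\ge c\,\frac{h\log(d/h)+hr\log(m/r)}{n}.$$

So (4.1) is minimax optimal, even against the oracle, when $\tau$ is bounded and, say, $h\le d^{0.9}$ and $r\le m^{0.9}$. Our second main theorem describes what happens at smaller sample sizes.

**Theorem 4.7 (Sharp thresholds).** Let $\Delta\ge4$, $d\ge r\Delta$ and $m\ge r^2\Delta$. Put

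$$n_0=k,\qquad n_1=\min\{h,k\Delta\}+\Delta,\qquad n_2=\min\{h,rk\Delta\}+r\Delta.$$

(a) Let $j\in\{0,1,2\}$. If $n\ge Cn_j$, then $\mathfrak M(n,\nu)\le\tau(dm)^C\nu^{2-j}$ for all $\nu\ge1$. If $n\ge Cn_j\log(dm)$, the factor $(dm)^C$ can be replaced by $Chr$.

(b) Let $j\in\{1,2\}$. If $n\le cn_j$ and $\nu\ge(rk\Delta)^C$, then $\mathfrak M(n,\nu)\ge(rk\Delta)^{-C}\nu^{3-j}$.

(c) Part (b) and the first assertion of (a) hold for $\mathfrak M^\circ$ once the summands $\Delta$ and $r\Delta$ are deleted from $n_1$ and $n_2$.

In particular,

$$\lim_{\nu\to\infty}\frac{\log\mathfrak M(n,\nu)}{\log\nu}=\begin{cases}2,&Cn_0\le n\le cn_1,\\1,&Cn_1\le n\le cn_2,\\0,&Cn_2\le n.\end{cases}$$

**Remark 4.8.** Since $N\le n_2\log(dm)$, the sample size in Theorem 4.3 is optimal up to one logarithm for bounded $\tau$. Below $cn_2$, no estimator has any error bound that is uniform in $\nu$. Below $cn_1$, no estimator improves on the exponent attained by separate regressions. When $h\ge rk\Delta$, the thresholds for known and unknown $\Omega^*$ have the same order. Ignorance of $\Omega^*$ then costs only constants, both in the rate and in these thresholds.

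**Remark 4.9.** Suppose we know only that $\|W^*\|_0\le s$, as in Chen and Gu (2016). Taking $h=r=k=s$ gives the rate $s\log(dm)/n$ from $n\gtrsim s\log d+s\Delta\log m$ observations. The second construction behind Theorem 4.7(b) has only $r=s$ nonzero coefficients. Under the dimension conditions of that theorem, a bound free of $\nu$ therefore requires $n\gtrsim s\Delta$, although the oracle needs only $n\asymp s$. In this class, learning the noise multiplies the required sample size by its degree.

## 5 Proof of the Main Theory

We first state six lemmas, which are proved in Appendix A. Write $\widehat\Sigma_X=X^\top X/n$ and $\Xi=X^\top E/n$. For $D=W-W^*$, Assumption 4.2 gives

$$\|D\|_{\Omega^*}^2/\tau\le\mathcal L(W)\le\|D\|_{\Omega^*}^2.\tag{5.1}$$

**Lemma 5.1.** Let $a,b\ge1$ be integers. In each of the two cases below, with probability at least $1-(dm)^{-3}$, all $2a$-sparse $\beta$ and all $b$-sparse $u$ satisfy

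$$A^{-1}\big(\|\beta\|_{\Sigma_X}^2+\|u\|_{\Sigma^*}^2\big)\le\|X\beta+Eu\|_2^2/n\le A\big(\|\beta\|_{\Sigma_X}^2+\|u\|_{\Sigma^*}^2\big).\tag{5.2}$$

(i) $n\ge C(a\log d+b\log m)$ and $A=1+C\sqrt{(a\log d+b\log m)/n}$.

(ii) $a\le d$, $b\le2m$, $n=4(2a+b)$ and $A=(dm)^C$.

If (5.2) holds with $a=q_b$, then $(W^*,\Omega^*)$ is $(b,A^2)$-calibrated. This follows by using (5.2) a second time with $u=0$. The next lemma shows that any two calibrated pairs agree in sparse directions.

**Lemma 5.2.** If $(W,\Omega)$ and $(W',\Omega')$ are both $(b,\Gamma)$-calibrated, then every $b$-sparse $u$ satisfies

$$\|X(W'-W)u\|_2^2/n+u^\top\Omega'^{-1}u\le\Gamma^2\,u^\top\Omega^{-1}u.$$

The quadratic part of (1.2) is $\langle\widehat\Sigma_X,D\Omega D^\top\rangle$. The usual restricted isometry property does not control it, because $D$ may have far more than $n$ nonzero rows and $D\Omega^{1/2}$ may be dense. But $D\Omega D^\top$ has sparse rows and columns, and this turns out to be enough.

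**Lemma 5.3 (Restricted isometry in nuclear norm).** Let $a\ge1$ be an integer and $x\ge a\log d$. With probability at least $1-e^{-x}$, every $H\in\mathbb R^{d\times d}$ with at most $a$ nonzero entries in each row and each column satisfies

$$|\langle\widehat\Sigma_X-\Sigma_X,H\rangle|\le C\big(\sqrt{x/n}+x/n\big)\|H\|_*.$$

For rank one matrices this is the classical property. Lemma 5.3 covers all ranks at the same sample size $a\log d$. An entrywise argument would require $a^2\log d$.

**Lemma 5.4.** Fix $X$ with $\max_i(\widehat\Sigma_X)_{ii}\le2$. Fix a symmetric $\Omega$ with $\|\Omega w\|_{\Sigma^*}\le2\|w\|_{\Omega^*}$ for all $2r$-sparse $w$. With probability at least $1-(dm)^{-3}$ over $E$, every $D$ with $2r$-sparse rows satisfies

$$|\langle\Xi,D\Omega\rangle|\le C\|D\|_{\Omega^*}\sqrt{\operatorname{pen}(D)/n}.$$

The lower bounds start from a small problem with an unrestricted precision matrix.

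**Lemma 5.5.** Consider (1.1) with $\Sigma_X=I$, with $p\le d$ responses, and with parameters $(V,K)$ in place of $(W^*,\Omega^*)$. Let $M\ge144$, and suppose that either

$$\text{(I) } n<\min\{h,kp\}\qquad\text{or}\qquad\text{(II) } n\le p/8.$$

Then there is a prior on $(V,K)$ under which every randomized estimator satisfies

$$\mathbb P\Big(\operatorname{tr}\big[(\widehat V-V)K(\widehat V-V)^\top\big]\ge cM/(kp)^3\Big)\ge1/4.$$

Under this prior $I\preceq K\preceq MI$. The matrix $V$ has at most $h$ nonzero rows, at most one nonzero entry per row, and at most $k$ per column. In case (I), $K$ is deterministic.

The last lemma hides this problem inside a graph of small degree.

**Lemma 5.6.** Let $\Delta\ge4$, $p=r(\Delta-3)$, $M\ge1$ and $0<\eta\le1/4$. Let $J\in\mathbb R^{pr\times p}$ repeat each coordinate $r$ times. There is a centered Gaussian vector $z$, whose law depends only on these quantities, with the following property. For $I\preceq K\preceq MI$, let $\Omega_0$ be the precision matrix of $J\epsilon+z$, where $\epsilon\sim N(0,K^{-1})$ is independent of $z$. Then $\Omega_0\succeq JKJ^\top/r^2$, and some $\Omega$ with at most $\Delta$ nonzero entries per row satisfies

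$$(1-2\eta)\Omega_0\preceq\Omega\preceq(1+2\eta)\Omega_0,\qquad\frac1{2r}I\preceq\Omega\preceq\frac{5r^3M^2}{\eta^2}I.$$

*Proof of Theorem 4.3.*

**Step 1: the weights.** Apply Lemma 5.1(i) to the first batch with $b=4r\Delta$ and $a=q_b\le4q$. For $C_1$ large enough, the true pair is calibrated, so the first search is feasible. Put $\widehat\Sigma=\widehat\Omega^{-1}$. Lemma 5.2, used in both directions, gives

$$|u^\top(\widehat\Sigma-\Sigma^*)u|\le(\Gamma^2-1)\|u\|_{\Sigma^*}^2$$

for $b$-sparse $u$. By symmetry of $\widehat\Sigma-\Sigma^*$, the corresponding bilinear bound holds on every coordinate subspace of dimension at most $b$.

Let $w$ be $2r$-sparse and put $v=(\widehat\Omega-\Omega^*)w$. The vectors $v$ and $\widehat\Omega w$ lie in one such subspace. Since $\widehat\Sigma\widehat\Omega w=w=\Sigma^*\Omega^*w$,

$$\|v\|_{\Sigma^*}^2=v^\top(\Sigma^*-\widehat\Sigma)\widehat\Omega w\le(\Gamma^2-1)\|v\|_{\Sigma^*}\big(\|v\|_{\Sigma^*}+\|w\|_{\Omega^*}\big).$$

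For $C_0$ large enough, this proves (4.2). It also gives $\|\widehat\Omega w\|_{\Sigma^*}\le2\|w\|_{\Omega^*}$.

**Step 2: the curvature.** From now on $X$ and $E$ refer to the second batch. Put $\Lambda=\widehat\Omega-\Omega^*$, and let $D,D'\in\mathcal W-\mathcal W$. Each row of $D\Lambda$ is $4r\Delta$-sparse and each column of $D'$ is $2k$-sparse. Also $D'$ has at most $2h$ nonzero rows. Hence each row of $D\Lambda D'^\top$ is $8q$-sparse. The same holds for its columns, and for the rows and columns of $D\Omega^*D^\top$.

We have $\|D\Omega^*D^\top\|_*=\|D\|_{\Omega^*}^2$. Applying (4.2) to each row of $D$ gives

$$\|D\Lambda D'^\top\|_*\le\|D\Lambda\Sigma^{*1/2}\|_F\|D'\Omega^{*1/2}\|_F\le C\varepsilon\|D\|_{\Omega^*}\|D'\|_{\Omega^*}.$$

Use Lemma 5.3 with $a=8q$ and $x=8N$. It yields $\max_i(\widehat\Sigma_X)_{ii}\le2$ and

$$|\langle\widehat\Sigma_X,D\Lambda D'^\top\rangle|\le C\varepsilon\|D\|_{\Omega^*}\|D'\|_{\Omega^*},\tag{5.3}$$

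$$\langle\widehat\Sigma_X,D\widehat\Omega D^\top\rangle\ge\langle\Sigma_X,D\Omega^*D^\top\rangle-C\varepsilon\|D\|_{\Omega^*}^2\ge\tfrac12\langle\Sigma_X,D\Omega^*D^\top\rangle.\tag{5.4}$$

The last inequality uses $\Sigma_X\succeq I/\tau$ and $\tau\varepsilon\le C_0^{-1/2}$.

**Step 3: the error.** Put $D=\widehat W-W^*$. Comparing the objective at $\widehat W$ and at $W^*$ gives

$$\langle\widehat\Sigma_X,D\widehat\Omega D^\top\rangle\le2\langle\Xi,D\widehat\Omega\rangle+\frac\lambda n\big(\operatorname{pen}(W^*)-\operatorname{pen}(\widehat W)\big).$$

The left side is at least $\mathcal L(\widehat W)/2$ by (5.4). Since $E$ is independent of $(X,\widehat\Omega)$, Lemma 5.4 applies. Together with (5.1), it gives

$$2\langle\Xi,D\widehat\Omega\rangle\le\frac14\mathcal L(\widehat W)+\frac{C\tau}{n}\big(\operatorname{pen}(\widehat W)+\operatorname{pen}(W^*)\big).$$

Take $C_2$ at least as large as this last constant. Then $\mathcal L(\widehat W)\le8\lambda\operatorname{pen}(W^*)/n$, which is (4.1). The total failure probability is at most $3(dm)^{-3}\le1/(dm)$. ∎

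*Proof of Corollary 4.4.* Work on the events of Steps 1 and 2. Put $V=\widehat W_F-\widehat W_G$ and $D=\widehat W_G-W^*$. Subtracting the two normal equations in the direction $V$ gives

$$\langle\widehat\Sigma_X,V\widehat\Omega V^\top\rangle=\langle\Xi,V\Lambda\rangle-\langle\widehat\Sigma_X,D\Lambda V^\top\rangle.\tag{5.5}$$

The space $\mathcal V$ has a $\|\cdot\|_{\Omega^*}$-orthonormal basis $V^{(1)},\dots,V^{(s)}$ whose elements each have one nonzero row. Given $(X,\widehat\Omega)$, the centered variables $\langle\Xi,V^{(l)}\Lambda\rangle$ and $\langle\Xi,V^{(l)}\Omega^*\rangle$ have variances at most $C\varepsilon^2/n$ and $2/n$. By Markov's inequality, with probability at least $1-1/t$ the two corresponding functionals on $\mathcal V$ have norms at most $C\varepsilon\sqrt{ts/n}$ and $C\sqrt{ts/n}$.

Inequality (5.4) also holds with $\Omega^*$ in place of $\widehat\Omega$. The normal equation for $\widehat W_G$ therefore gives $\|D\|_{\Omega^*}\le C\tau\sqrt{ts/n}$. Now (5.3)–(5.5) give $\|V\|_{\Omega^*}\le C\tau^2\varepsilon\sqrt{ts/n}$. ∎

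*Proof of Theorem 4.5.* By Lemma 5.1(i), we may assume (5.2) with $a=2q$, $b=2r\Delta$ and $A=1+\delta$, where $\gamma=4\delta^2$ and $\delta\le1/10$. By polarization, $|\langle X\beta,Eu\rangle|/n\le\delta\|\beta\|_{\Sigma_X}\|u\|_{\Sigma^*}$ for the vectors covered by (5.2).

Fix $U$ and a vector $u$ supported on $U$ with $\|u\|_{\Sigma^*}=1$. Put $e=\|Eu\|_2^2/n\in[0.9,1.1]$. For $|S|\le2q$, the vector $\beta=W^*u-B^{S,U}u_U$ is $4q$-sparse, so

$$u_U^\top R^{S,U}u_U=\|X\beta+Eu\|_2^2/n\ge e+\tfrac12\|\beta\|_{\Sigma_X}^2-3\delta^2.\tag{5.6}$$

The set $S^*$ of predictors acting on $U$ has at most $2q$ elements, and $u_U^\top R^{S^*,U}u_U\le e$. Since $e\le(1+\gamma)(e-3\delta^2)$, the set $S^*$ is admissible in line 2.

Any admissible choice has $u_U^\top R^Uu_U\le(1+\gamma)e$. By (5.6), it then satisfies $\|\beta\|_{\Sigma_X}^2\le4\gamma$ and $0.8\le u_U^\top R^Uu_U\le2$. Consequently $\beta_i^2\le5\tau\gamma\,u_U^\top R^Uu_U$ for every $i$. As $u$ was arbitrary, $W_i^*$ is feasible in line 3. This proves the sparsity claim.

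The vector $w=\widehat W_i-W_i^*$ is $2r$-sparse. Suppose it is nonzero, put $u=\Omega^*w$, and let $U$ be the support of $u$. Both rows lie in the ellipsoid for $U$, and $R^U\preceq2\Sigma^*_{UU}$. Hence

$$\|w\|_{\Omega^*}^2=u_U^\top w_U\le2\sqrt{8\tau\gamma}\,\|u_U\|_{R^U}\le8\sqrt{\tau\gamma}\,\|w\|_{\Omega^*}.\qquad∎$$

*Proof of Proposition 4.6.* Take $\Sigma_X=I$ and $\Omega^*=I$. Form $h$ disjoint blocks of $\lfloor d/h\rfloor$ rows, and choose one row uniformly from each block. In each chosen row, place $r$ entries equal to $\delta$, one at a time. Each position is uniform among the columns that are unused in that row and contain fewer than $k$ entries so far. At least $m/4$ columns are always available.

Two such matrices at squared Frobenius distance at most $\delta^2hr$ share at least $hr/2$ entries, and hence at least $h/2$ rows. So every ball of squared radius $\delta^2hr/4$ has prior mass at most

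$$\min\big\{2^h\lfloor d/h\rfloor^{-h/2},\ 2^{hr}(4r/m)^{hr/2}\big\}\le e^{-c_0T},\qquad T=h\log\frac dh+hr\log\frac mr,$$

where $c_0$ is absolute. The mutual information between $W^*$ and the data is at most $n\delta^2hr/2$. Choose $\delta^2hr=c_0T/(2n)$. Our assumptions ensure $c_0T\ge4\log2$. By Lemma C.4, the loss exceeds $\delta^2hr/4$ with probability at least $1/2$. ∎

*Proof of Theorem 4.7.*

**Step 1: upper bounds.** Take $b=1,\Delta,2r\Delta$ for $j=0,1,2$, respectively. Keep only $4(2q_b+b)\le Cn_j$ observations, and apply Lemma 5.1(ii) with $a=q_b$. Let $\widehat W$ belong to any $(b,A^2)$-calibrated pair, and put $D=\widehat W-W^*$. Lemma 5.2 and (5.2) give

$$\|Du\|_{\Sigma_X}^2\le B\|u\|_{\Sigma^*}^2\quad\text{for all }b\text{-sparse }u,\tag{5.7}$$

with $B=A^5\le(dm)^C$. If $n\ge Cn_j\log(dm)$, we use Lemma 5.1(i) instead and obtain $B\le32$.

The matrix $D$ has at most $2hr$ nonzero columns. For $b=1$,

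$$\mathcal L(\widehat W)\le\nu\sum_l\|De_l\|_{\Sigma_X}^2\le2hrB\nu^2.$$

For $b=\Delta$, apply (5.7) to both $e_l$ and $\Omega^*e_l$:

$$\mathcal L(\widehat W)=\sum_l(De_l)^\top\Sigma_X(D\Omega^*e_l)\le2hrB\max_l\sqrt{\Sigma^*_{ll}\Omega^*_{ll}}\le2hrB\nu.$$

For $b=2r\Delta$, apply (5.7) to $u=\Omega^*D_i$. The $i$-th coordinate of $Du$ equals $\|D_i\|_{\Omega^*}^2$, so $\|D_i\|_{\Omega^*}^4\le\tau B\|D_i\|_{\Omega^*}^2$. Summing over the nonzero rows gives $\mathcal L(\widehat W)\le2h\tau B$. This proves (a).

If $\Omega^*$ is known, keep $n=4(2q_b+1)$ observations. Choose any $\widehat W\in\mathcal W$ with $\|(Y-X\widehat W)\Omega^{*1/2}\|_F^2\le100nm$. The true matrix qualifies with probability at least $0.99$. In that case $\|XDu\|_2^2/n\le400m\|u\|_{\Sigma^*}^2$ for every $u$. Lemma 5.1(ii) with the pair $(q_b,1)$ again gives (5.7), with $B=400mA$. The upper bounds in (c) follow.

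**Step 2: the lower bound $\nu^2$.** Multiplying the responses by a constant leaves the estimation problem for $\mathcal L$ unchanged. It therefore suffices to use precision matrices whose spectra lie in a common interval with endpoint ratio at most $\nu^2$. In both constructions, unused responses are independent standard normal variables with zero coefficients.

If $n\le n_1/64$, then (I) or (II) of Lemma 5.5 holds with $p=\Delta$. Taking $M=\nu^2$ proves (b) for $j=1$.

**Step 3: the lower bound $\nu$.** If $n\le n_2/64$, then (I) or (II) holds with $p=r(\Delta-3)\ge r\Delta/4$. Set

$$\eta=\frac1{10\sqrt{npr}},\qquad M=\frac{\nu}{\sqrt{1000\,npr^5}}.$$

Since $n,p\le rk\Delta$, the assumption on $\nu$ ensures $M\ge144$. Draw $(V,K)$ from the prior of Lemma 5.5. Put $W^*=VJ^\top$, and let $\Omega^*$ be the matrix $\Omega$ of Lemma 5.6. After padding, these satisfy Assumption 4.1. The endpoint ratio of the spectral interval is $10r^4M^2/\eta^2=\nu^2$.

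Given any estimator $\widehat W$, restrict it to the first $pr$ responses and put $\widehat V=\widehat WJ/r$. Since $\Omega^*\succeq JKJ^\top/(2r^2)$,

$$\mathcal L(\widehat W)\ge\tfrac12\operatorname{tr}\big[(\widehat V-V)K(\widehat V-V)^\top\big].\tag{5.8}$$

Suppose first that the noise had precision $\Omega_0$. The data could then be simulated from the small problem by the map $y\mapsto Jy+z$, without knowing $(V,K)$. By Lemma 5.5, the right side of (5.8) would be at least $cM/(kp)^3$ with probability at least $1/4$.

The eigenvalues of $\Omega_0^{-1}\Omega$ lie within $2\eta$ of one. Since $t-1-\log t\le(t-1)^2$ for $t\ge1/2$, the Kullback–Leibler divergence between the two sample laws is at most $2npr\eta^2$. By Pinsker's inequality their total variation distance is at most $1/10$. Under the true law, the same event thus has probability at least $0.15>1/10$. This proves (b) for $j=2$.

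When the summands $\Delta$ and $r\Delta$ are deleted, case (I) always holds. There $\Omega^*$ is deterministic, so the lower bounds in (c) follow as well. ∎

## 6 Conclusions

Sparsity of the noise precision matrix is enough to recover the full benefit of correlated errors, with no eigenvalue bound and with exponentially many responses. The required sample size is governed by the product of three local sparsity levels. Below it, the minimax error grows first like the square root of the condition number and then like the condition number itself.

Two questions remain. We have not shown that the logarithm in the sample size of Theorem 4.3 is necessary. We also do not know whether its guarantee can be attained in polynomial time when $r,k,\Delta$ grow.

## A Proof of Technical Lemmas in Section 5

### A.1 Proof of Lemma 5.1

Put $p=2a+b$, and fix supports $S,U$ with $|S|\le2a$ and $|U|\le b$. Whitening the corresponding columns of $X$ and $E$ gives a standard Gaussian matrix $G$ with $n$ rows and at most $p$ columns. It suffices to bound the singular values of all these matrices. There are at most $(d+1)^{2a}(m+1)^b\le(dm)^p$ of them.

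For (i), apply Lemma C.1 with $t=C\sqrt{a\log d+b\log m}$ and take a union bound.

For (ii), the same argument bounds the largest singular values. The smallest singular value of $G$ is at least $p^{-1/2}$ times the least distance from a column to the span of the others. Each squared distance is chi-squared with at least $3p$ degrees of freedom. It is therefore below $t\le1$ with probability at most $t^{3p/2}$. Take $t=(dm)^{-4}$ and use a union bound. Since $n$ and $p$ are at most $(dm)^C$, the claim follows. ∎

### A.2 Proof of Lemma 5.2

The vector $\beta=(W'-W)u$ is $2q_b$-sparse, and $X\beta+(Y-XW')u=(Y-XW)u$. Apply the lower bound in (3.2) for $(W',\Omega')$ at $(\beta,u)$. Then apply the upper bound for $(W,\Omega)$ at $(0,u)$. ∎

### A.3 Proof of Lemma 5.3

Let $\mathcal H$ be the set of matrices in the lemma with $\|H\|_*=1$. For $H\in\mathcal H$ with singular values $\sigma_l$, define its effective rank at scale $t$ by

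$$\rho_H(t)=\Big\lceil\sum_l\min\{1,\sigma_l^2/t^2\}\Big\rceil\in[d].$$

The following lemma, proved in Appendix B, says that $H$ can be described to accuracy $t$ using about $\rho_H(t)$ of its rows and columns.

**Lemma A.1.** Let $t\in[d^{-2}/2,1]$ and $\rho\in[d]$. There is a set $\mathcal N(t,\rho)$ of at most $\exp(C\rho a\log d)$ matrices, each of rank at most $C\rho$, with the following property. Every $H\in\mathcal H$ with $\rho_H(t)\le\rho$ is within $21t$ of a member of this set in spectral norm.

*Proof of Lemma 5.3.* Put $Z=\widehat\Sigma_X-\Sigma_X$ and $\theta=\sqrt{x/n}+x/n$. Let $t_j=2^{-j}$ for $0\le j\le j_*=\lceil2\log_2d\rceil$.

For each $j$ and $\rho$, consider the differences $B-B'$ with $B\in\mathcal N(t_j,\rho)$, $B'\in\mathcal N(t_{j-1},\rho)$ and $\|B-B'\|_2\le63t_j$. For $j=0$, take $B'=0$. There are at most $\exp(C\rho x)$ such differences, and each has Frobenius norm at most $Ct_j\sqrt\rho$. Apply Lemma C.2 with $y=C'\rho x$, for a large absolute constant $C'$, and take a union bound over the differences, $j$ and $\rho$. With probability at least $1-e^{-x}/2$, all of them satisfy

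$$|\langle Z,B-B'\rangle|\le Ct_j\rho\,\theta.\tag{A.1}$$

Lemma C.2 also gives $\max_{i,l}|Z_{il}|\le C\theta$ with probability at least $1-e^{-x}/2$.

Fix $H\in\mathcal H$ and put $\rho_j=\rho_H(t_j)$, which is nondecreasing in $j$. We may take the sets $\mathcal N(t,\rho)$ to be increasing in $\rho$, since passing to unions preserves the size bound. Choose $H^{(j)}\in\mathcal N(t_j,\rho_j)$ within $21t_j$ of $H$, and put $H^{(-1)}=0$. Then (A.1) applies to $H^{(j)}-H^{(j-1)}$ with $\rho=\rho_j$. Moreover,

$$\sum_jt_j\rho_j\le\sum_jt_j+\sum_l\sum_j\min\{t_j,\sigma_l^2/t_j\}\le2+4\sum_l\sigma_l=6.$$

Thus $|\langle Z,H^{(j_*)}\rangle|\le C\theta$. The absolute values of the entries of $H-H^{(j_*)}$ sum to at most $21d^{3/2}t_{j_*}\le21$. This remainder therefore also contributes at most $C\theta$. ∎

### A.4 Proof of Lemma 5.4

Given $X$, we have $\Xi_i\sim N(0,(\widehat\Sigma_X)_{ii}\Sigma^*/n)$. For $T\subseteq[m]$ with $1\le|T|\le2r$, define

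$$\zeta_{i,T}=\sup\{\Xi_i^\top\Omega w:\operatorname{supp}(w)\subseteq T,\ \|w\|_{\Omega^*}\le1\}.$$

This is the Euclidean norm of a centered Gaussian vector of dimension $|T|$ with covariance at most $(8/n)I$. Hence $\zeta_{i,T}^2\le C(\log d+|T|\log m)/n$, except with probability $(dm^{|T|})^{-6}$. These probabilities sum to at most $(dm)^{-3}$. Apply the bound to each nonzero row of $D$, with $T$ its support, and use the Cauchy–Schwarz inequality. ∎

### A.5 Proof of Lemma 5.5

Put $M_0=M/144\ge1$.

**Case (I).** Let $K=I+(M_0/p)\mathbf 1\mathbf 1^\top$. Assign each $i\in[n+1]$ to a column $l(i)\in[p]$, using no column more than $k$ times. For $\theta\in\mathbb R^{n+1}$, let $V(\theta)$ have entry $\theta_i$ at $(i,l(i))$ and zeros elsewhere. Draw $\theta\sim N(0,I)$.

Let $X_0$ consist of the first $n+1$ columns of $X$. The posterior of $\theta$ is Gaussian with precision $I+F$, where

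$$v^\top Fv=\|XV(v)\|_F^2+(M_0/p)\|X_0v\|_2^2.$$

Choose a unit vector $v$ with $X_0v=0$. Then $v^\top Fv\le\|X_0\|_F^2$, which is at most $3n(n+1)$ with probability at least $2/3$. On that event, the posterior variance of $v^\top\theta$ is at least $1/(1+v^\top Fv)\ge1/(7n^2)$.

Project $\widehat V$ onto the subspace $\{V(\theta)\}$, orthogonally for the loss. This gives some $V(\widehat\theta)$ and cannot increase the loss. The loss of $V(\widehat\theta)$ equals $(1+M_0/p)\|\widehat\theta-\theta\|_2^2$. A Gaussian variable is at least half a standard deviation from any given point with probability above $0.6$. So the loss is at least $M_0/(28pn^2)$ with probability at least $0.4$. Since $n<kp$, this suffices.

**Case (II).** Let the noise vector be $(\beta^\top z+g/\sqrt{M_0},\,z)$, where $z\sim N(0,I_{p-1})$ and $g\sim N(0,1)$ are independent. Its precision matrix $K$ has the quadratic form

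$$(v_0,v)\mapsto M_0(v_0-\beta^\top v)^2+\|v\|_2^2.$$

Let $V$ have the single nonzero entry $\delta=1/(10\sqrt n)$, at position $(i,1)$. Draw $i$ uniformly from $[d]$ and, independently, $\beta\sim N(0,I/(p-1))$. The data consist of $X$, a standard Gaussian matrix $Z\in\mathbb R^{n\times(p-1)}$, and

$$y=\delta Xe_i+Z\beta+\mathbf g/\sqrt{M_0},\qquad\mathbf g\sim N(0,I_n).$$

Consider a second joint law, in which $\beta=\beta'-\delta Z^+Xe_i$. Here $Z^+$ is the pseudoinverse, and $\beta'\sim N(0,I/(p-1))$ is independent of $(X,Z,\mathbf g,i)$. By the formula for the mean of an inverse Wishart matrix, the Kullback–Leibler divergence between the two joint laws is

$$\frac{(p-1)\delta^2}{2}\,\mathbb E\|Z^+Xe_i\|_2^2=\frac{\delta^2n(p-1)}{2(p-n-2)}\le\frac1{100}.$$

Their total variation distance is therefore below $0.08$.

Under the second law $y=Z\beta'+\mathbf g/\sqrt{M_0}$, so $i$ is independent of the data and $\beta'$ jointly. Split $\widehat V=[\widehat v_0,\widehat V_1]$ into its first column and the rest. The loss is at least $M_0\|\widehat v_0-\widehat V_1\beta-\delta e_i\|_2^2$. The vector $\widehat v_0-\widehat V_1\beta$ lies in the span of $\widehat v_0-\widehat V_1\beta'$ and the $n$ columns of $\widehat V_1Z^+$.

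The orthogonal projection $P$ onto this span is independent of $i$. Hence $\mathbb E\|Pe_i\|_2^2\le(n+1)/d\le1/4$. By Markov's inequality, the loss is at least $M_0\delta^2/2$ with probability at least $1/2$. Under the original law, this probability is at least $0.42$.

Finally, condition the prior on $\|\beta\|_2^2\le10$, an event of probability at least $0.9$. The probability of large loss remains at least $0.32$, and now $I/12\preceq K\preceq12M_0I$. Dividing the responses by $\sqrt{12}$ preserves the loss and gives $I\preceq K\preceq MI$. ∎

### A.6 Proof of Lemma 5.6

Index the copies by $(a,t)\in[p]\times[r]$. Join the $r$ copies of each coordinate by a path, and let $L$ be the Laplacian of these disjoint paths. Its kernel is the range of $J$, and its nonzero eigenvalues lie in $[r^{-2},4]$. Put $\mu=r^3M^2/\eta^2$, and let $z\sim N(0,(\mu L)^+)$. Then

$$\Omega_0=\mu L+JKJ^\top/r^2.$$

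Partition $[p]$ into $r$ groups of size $\Delta-3$, and let $\pi(a)$ be the group of $a$. Define a symmetric matrix $Q$ by

$$Q_{(a,\pi(b)),\,(b,\pi(a))}=K_{ab}\qquad(a,b\in[p]),$$

with all other entries zero. Thus the $t$-th copy of $a$ carries the interactions of $a$ with group $t$. We have $J^\top QJ=K$, and each row of $Q$ has at most $\Delta-3$ nonzero entries. Group the indices $(a,t)$ by the pair $(\pi(a),t)$. Each block row and block column of $Q$ then has at most one nonzero block, which is a submatrix of $K$. Hence $\|Q\|_2\le M$.

Set $\Omega=\mu L+Q$, which has at most $\Delta$ nonzero entries per row. Write any vector as $y=Jv+w$ with $J^\top w=0$, and put $g=\sqrt r\,M/\eta$. Then

$$y^\top\Omega_0y\ge\|v\|_2^2+g^2\|w\|_2^2\ge\|y\|_2^2/r,$$

$$|y^\top(\Omega-\Omega_0)y|\le2M\sqrt r\,\|v\|_2\|w\|_2+M\|w\|_2^2\le2\eta\big(\|v\|_2^2+g^2\|w\|_2^2\big).$$

These inequalities give the comparison with $\Omega_0$ and the lower spectral bound. The upper bound follows from $\|\Omega\|_2\le4\mu+M\le5\mu$. ∎

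## B Proof of the Auxiliary Lemma in Section A

*Proof of Lemma A.1.* Fix $H\in\mathcal H$ with $\rho_H(t)\le\rho$, and note that $\|H\|_2\le1$.

**Step 1: a few rows determine a subspace.** The matrix $H(H^\top H+t^2I)^{-1/2}$ has spectral norm at most one and squared Frobenius norm at most $\rho$. Lemma C.3 gives a diagonal $T_1$ with at most $C\rho$ nonzero entries such that, for all $v$,

$$\big|\|T_1Hv\|_2^2-\|Hv\|_2^2\big|\le\tfrac12\big(\|Hv\|_2^2+t^2\|v\|_2^2\big).\tag{B.1}$$

In particular $\|T_1H\|_2\le\sqrt2$. Round the entries of $T_1H$ toward zero to multiples of $t/d$, and call the result $R$. Then $\|R-T_1H\|_2\le t$. The matrix $R$ has rank at most $C\rho$ and at most $C\rho a$ nonzero entries.

Let $V$ be an orthonormal basis for the span of the right singular vectors of $R$ with singular values above $t$, chosen by a fixed rule. Put $H_\perp=H(I-VV^\top)$. A unit vector $v$ orthogonal to $V$ has $\|T_1Hv\|_2\le2t$, so (B.1) gives $\|Hv\|_2\le3t$. Also, the singular values of $H_\perp$ do not exceed those of $H$. Therefore

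$$\|H_\perp\|_2\le3t,\qquad\|H_\perp\|_F^2\le9t^2\rho.$$

If $V$ is empty, the zero matrix is an adequate approximation. Assume from now on that it is not.

**Step 2: a few columns determine $H$ on that subspace.** The two blocks of $[V,\ H_\perp^\top/(3t)]$ have orthogonal ranges. This matrix therefore has spectral norm at most one and squared Frobenius norm at most $C\rho$. Lemma C.3 gives a nonnegative diagonal $T_2$, with at most $C\rho$ nonzero entries, such that $G=T_2V$ satisfies

$$\tfrac12I\preceq G^\top G\preceq\tfrac32I,\qquad\|H_\perp T_2\|_2\le4t.$$

Put $F=HT_2=HVG^\top+H_\perp T_2$. It has at most $C\rho a$ nonzero entries, and $\|F\|_2\le6$.

Round the entries of $F$ toward zero to multiples of $t/d$, obtaining $\widetilde F$. Round the length of each row of $G$ down to a multiple of $t/(4d)$, keeping its direction, to obtain $\widetilde G$. Then $\|F-\widetilde F\|_2\le t$ and $\|G-\widetilde G\|_2\le t/4$. It follows that $\sigma_{\min}(\widetilde G)\ge1/3$ and $\|\widetilde F-HV\widetilde G^\top\|_2\le6t$. Hence

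$$\widetilde H=\widetilde F\widetilde G(\widetilde G^\top\widetilde G)^{-1}V^\top$$

has rank at most $C\rho$ and satisfies $\|\widetilde H-H\|_2\le18t+3t=21t$.

**Step 3: counting.** The directions of the nonzero rows of $\widetilde G$ are determined by $V$, and hence by $R$. So $\widetilde H$ is determined by $R$, $\widetilde F$ and the row lengths of $\widetilde G$. Together these contain at most $C\rho a$ nonzero numbers. Each has at most $d^2$ possible positions and at most $Cd/t\le Cd^3$ possible values. There are thus at most $\exp(C\rho a\log d)$ possibilities for $\widetilde H$. ∎

## C Additional Auxiliary Lemmas

**Lemma C.1** (Vershynin, 2012, Corollary 5.35). If $G$ is an $n\times p$ standard Gaussian matrix with $p\le n$, then with probability at least $1-2e^{-t^2/2}$ all its singular values lie within $\sqrt p+t$ of $\sqrt n$.

**Lemma C.2** (Hanson–Wright inequality; Rudelson and Vershynin, 2013). Under Assumption 4.2, for a fixed matrix $B$ and $y>0$, with probability at least $1-2e^{-y}$,

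$$|\langle\widehat\Sigma_X-\Sigma_X,B\rangle|\le C\big(\|B\|_F\sqrt{y/n}+\|B\|_2\,y/n\big).$$

**Lemma C.3** (Cohen et al., 2016, Section 4, extending Batson et al., 2012). Suppose $\|A\|_2\le1$ and $\|A\|_F^2\le\rho$, where $\rho\ge1$. There is a nonnegative diagonal matrix $T$ with at most $C\rho$ nonzero entries such that $\|A^\top T^2A-A^\top A\|_2\le1/2$.

**Lemma C.4** (Fano's inequality; see Chen, Guntuboyina and Zhang, 2016). Suppose every ball of radius $\delta$ has prior mass at most $e^{-T}$. Let $I$ be the mutual information between the parameter and the data. Then any estimator is within $\delta$ of the parameter with probability at most $(I+\log2)/T$.
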